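# Minimax Optimal Policy Learning under the Counterfactual No-Harm Criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

A trustworthy treatment policy should earn a high reward while harming at most a prescribed fraction $\lambda$ of individuals. Li et al. (2023) gave an $O_{\mathbb P}(n^{-1/2})$ regret bound for this problem. Their bound fixes $\lambda$, needs a parametric outcome model, and does not guarantee that the learned policy meets the constraint. In this paper, we determine the minimax regret among all learners that meet the constraint with probability $1-\delta$. Our upper and lower bounds match up to constants, simultaneously in $n$, $\lambda$, $\delta$, the dimension of the policy class, and the errors of three arbitrary nuisance estimates. The main ingredients are a truncated harm score and a covariate-dependent reduction of the treatment probability. We further show that a learner confined to the convex hull of the policy class must, for some classes, lose a factor $\sqrt{\log(1/\lambda)}$.

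## 1. Introduction

Policy learning uses covariates to decide who receives a treatment. A policy with a large average effect can still harm many individuals, namely those who would have had a favorable outcome only without treatment. Li et al. (2023) therefore maximize the reward subject to a budget $\lambda$ on a sharp upper bound for the fraction harmed. Their Theorem 6.3 gives regret $O_{\mathbb P}(n^{-1/2})$ when the policies are smooth and convex in a parameter and the control outcome regression is parametric.

This leaves three questions. Can the learned policy be guaranteed to respect the budget? How does the regret grow when the budget is small? How accurate must the outcome and propensity models be?

We answer them with one rate. Let $d$ be the dimension of the policy class, and let $\varepsilon_0,\varepsilon_1,\varepsilon_e$ bound the $L_2$ errors of the two estimated outcome regressions and the estimated propensity score. Write $\bar\varepsilon=\max(\varepsilon_0,\varepsilon_1)$ and $\ell=\log(1/\delta)$. The minimax regret is of order

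$$
\Gamma=\min\left\{1,\ \sqrt{\frac{d+\ell}{n\lambda}}+B,\ \sqrt{\frac{\ell}{n}}+\frac{\bar\varepsilon}{\lambda}\right\},
\qquad
B=\frac{\varepsilon_0\varepsilon_1+\varepsilon_e\min(\bar\varepsilon,\sqrt\lambda)}{\lambda}. \tag{1}
$$

Our contributions are the following.

- We construct a learner that, with probability $1-\delta$, harms at most a fraction $\lambda$ and has regret $O(\Gamma)$. It needs neither convexity nor a parametric outcome model.
- We prove a matching lower bound for every VC class that contains the zero policy and a policy treating infinitely many covariate values.
- We show that constrained empirical maximization cannot attain this rate in general, even if its output is rescaled or mixed with other policies in the class.

## 2. Related Work

**Policy Learning with Counterfactual Harm.** Kallus (2022) studies sharp bounds on the fraction negatively affected, and Ben-Michael et al. (2024) learn policies that penalize harm. Wu et al. (2024) extend the bound of Li et al. (2023) and derive its efficient influence function, from which our score starts. For the constrained problem, Wu et al. (2025) derive the optimal threshold rule and bound the excess Lagrangian risk of its plug-in version under margin conditions. Jin & Egami (2026) control harm in randomized trials without outcome models, with asymptotically optimal welfare under the more conservative Fréchet bound. Their guarantee averages over the training sample. To our knowledge, no earlier work gives matching regret bounds in terms of the harm budget and the nuisance errors.

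**Learning with Estimated Constraints.** Sun (2021) shows that uniform feasibility and uniform efficiency can be incompatible within a fixed policy class. Rescaling a policy to restore feasibility goes back at least to the random rationing of Kitagawa & Tetenov (2018). In Neyman–Pearson classification, Rigollet & Tong (2011) obtain feasibility by tightening a convex constraint, and Kalan & Kpotufe (2024) characterize the rates in $n$ up to logarithms.

**Optimal Rates and Improper Learning.** In unconstrained classification with best error $\tau$, Hanneke et al. (2024) show that proper learners lose a factor $\sqrt{\log(1/\tau)}$. They remove it for most $\tau$ by recursively isolating a disagreement region, and Mathiasen et al. (2026) settle all $\tau$. Our Theorem 5.3 adapts the lower-bound idea of Hanneke et al. Our use of fresh samples on nested regions is in the spirit of their algorithm and of Simon (2015). Describing nuisance estimates only through their errors follows Balakrishnan et al. (2023) and Jin & Syrgkanis (2024), whose lower bounds, like ours, use mixtures with matching moments.

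## 3. Preliminaries

### 3.1. Notation and Setup

We observe $n$ independent copies of $Z=(X,T,Y)$, with binary treatment $T$ and binary outcome $Y=Y(T)$. Let $e(x)=\mathbb P(T=1\mid X=x)$ and $\mu_t(x)=\mathbb E[Y\mid T=t,X=x]$. As in Li et al. (2023), we assume that

- $(Y(0),Y(1))\perp\!\!\!\perp T\mid X$;
- $\eta<e<1-\eta$, for a fixed $\eta\in(0,1/4)$;
- $Y(0)$ and $Y(1)$ have non-negative covariance given $X$.

Fix a known cost function with $|c|\le1$ and a weight $\rho\in[0,1]$, and put

$$a=\mu_0,\qquad b=1-\mu_1,\qquad u=ab,\qquad g=1-b-c-\rho a\in[-2,2].$$

We write $Pf$ for the mean of $f$ at a fresh observation and $\|\cdot\|$ for the $L_2(P)$ norm. A policy $\pi:\mathcal X\to[0,1]$ has reward $R(\pi)=P(\pi g)+\rho Pa$. The covariance assumption gives the bound of Li et al. (2023, Theorem 5.2):

$$\mathrm{FNA}(\pi):=\mathbb E[\pi(X)Y(0)(1-Y(1))]\le u_{\rm FNA}(\pi):=P(\pi u).$$

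Equality holds if the potential outcomes are conditionally independent. We call $\pi$ *feasible* if $u_{\rm FNA}(\pi)\le\lambda$. For a class $\Pi$ containing the zero policy, the benchmark is

$$V=\sup\{R(\pi):\pi\in\Pi\text{ feasible}\}.$$

Throughout, $\lambda\in(0,1]$ and $\delta\in(0,1/8]$. The positive constants $C,C_i,c_i$ depend only on $\eta$, and $C$ may change between occurrences. We adopt the usual measurability conventions for suprema and selections, which hold if $\Pi$ is countable.

### 3.2. Trustworthy Learners and Policy Classes

The learner receives fixed pilot estimates $\hat a,\hat b:\mathcal X\to[0,1]$ and $\hat e:\mathcal X\to[\eta,1-\eta]$, for example from an independent sample. It also receives radii in $[0,1]$ such that

$$\|\hat a-a\|\le\varepsilon_0,\qquad\|\hat b-b\|\le\varepsilon_1,\qquad\|\hat e-e\|\le\varepsilon_e. \tag{2}$$

An *instance* is a distribution as in Section 3.1 together with pilots satisfying (2). The learner may output any policy.

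**Definition 3.1.** A learner is *$r$-trustworthy* if, on every instance, with probability at least $1-\delta$,

$$\mathrm{FNA}(\hat\pi)\le\lambda\quad\text{and}\quad R(\hat\pi)\ge V-r.$$

The minimax regret $r^*$ is the infimum of all $r\ge0$ for which such a learner exists.

We say that $\Pi$ has *dimension at most $d$*, where $d\ge1$, if its covering numbers satisfy $N(s,\Pi,L_2(Q))\le(3/s)^d$ for all $s\in(0,1]$ and all finitely supported $Q$. A class of VC dimension or pseudo-dimension $v\ge1$ has dimension at most $Cv$ (van der Vaart & Wellner, 1996, Theorem 2.6.7). A class that is Lipschitz in a bounded parameter $\theta\in\mathbb R^k$, uniformly in $x$, has dimension $O(k)$.

## 4. Proposed No-Harm Policy Learning

Set $\bar d=d+\log(9/\delta)$ and $\kappa=\sqrt{\bar d/(n\lambda)}$. In Sections 4.1–4.3 we assume $\kappa+B\le c_0$, for a sufficiently small $c_0\le1$.

### 4.1. A Truncated Harm Score

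When a pilot is poor, the estimated efficient influence function can have variance of order $\bar\varepsilon^2$, which may far exceed $\lambda$. We therefore truncate each outcome pilot according to the size of the other:

$$\alpha=\hat a\,\mathbb 1\{\varepsilon_0^2\hat b\le\lambda\},\qquad\beta=\hat b\,\mathbb 1\{\varepsilon_1^2\hat a\le\lambda\}.$$

With $\hat g=1-\hat b-c-\rho\hat a$, the harm and reward scores are

$$\psi=\alpha\beta+\beta\frac{(1-T)(Y-\alpha)}{1-\hat e}+\alpha\frac{T(1-Y-\beta)}{\hat e},$$

$$\varphi=\hat g-\frac{T(1-Y-\hat b)}{\hat e}-\rho\frac{(1-T)(Y-\hat a)}{1-\hat e}.$$

Both are bounded in absolute value by $C$.

**Lemma 4.1 (Bias and variance).** *(a) For every $f:\mathcal X\to[0,1]$,*

$$|P(f(\psi-u))|\le CB\{\lambda+P(fu)\},\qquad|P(f(\varphi-g))|\le CB.$$

*(b) There is a function $\omega\ge0$ on $\mathcal X$ with $P\omega\le3\lambda$ and $\mathbb E[\psi^2\mid X]\le C(u+\omega)$.*

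### 4.2. Layers of the Covariate Space

Uniform estimation of harm costs a factor $\sqrt{\log(1/\lambda)}$, because the total harm $Pu$ can be $1/\lambda$ times the budget. We partition $\mathcal X$ so that every feasible policy makes little use of the parts with large total harm.

Let $J\ge0$ be the largest integer with $2^{8J}\le1/\lambda$. Take disjoint blocks of the sample of sizes $n_j=\lfloor n2^{-j-1}\rfloor$, for $j=0,\dots,J$, and let $P_j$ denote the average over block $j$. Since $n\ge\bar d/\lambda\ge4\cdot2^{8J}$, we have $n_j\ge n2^{-j-2}$.

Start from $D_{J+1}=\mathcal X$. For $j=J,\dots,1$, do the following.

1. Let $\Pi_j=\{\pi\in\Pi:P_j(\pi\mathbb 1_{D_{j+1}}\psi)\le3\cdot4^j\lambda\}$.
2. Start with $w=0$. While some $\pi\in\Pi_j$ has $P_j((\pi-w)_+\mathbb 1_{D_{j+1}})>4^{-j}$, replace $w$ by $\max(w,\pi)$.
3. Let $D_j=\{x\in D_{j+1}:w(x)\ge4^{-j}\}$.

Each update raises $P_jw\le1$ by more than $4^{-j}$, so there are at most $4^j$ updates. Put $D_0=\emptyset$ and $A_j=D_j\setminus D_{j-1}$ for $1\le j\le J+1$.

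**Lemma 4.2 (Layers).** *With probability at least $1-4\exp(-\bar d)$, for all $j$ and all feasible $\pi\in\Pi$,*

$$P(u\mathbb 1_{A_j})\le3\cdot2^{8j}\lambda\quad\text{and}\quad P(\pi\mathbb 1_{A_j})\le C4^{-j}.$$

### 4.3. The Tapered Policy

Let $S$ be the union of the layers $A_j$ with $2^j\kappa\le1/2$. Define the taper $\gamma$ to be $2^j\kappa$ on each such layer and $1$ outside $S$. Choose $\tilde\pi$ within $\kappa$ of the optimal value of

$$\max_{\pi\in\Pi}\ P_0((1-\gamma)\pi\varphi)\quad\text{subject to}\quad P_0(\mathbb 1_S\pi\psi)\le\lambda\{1+C_1(\kappa+B)\}, \tag{3}$$

and output

$$\hat\pi=\frac{(1-\gamma)\tilde\pi}{1+C_2(\kappa+B)}.$$

On layer $j$, the harm saved by the taper absorbs the estimation error up to $Cj2^{-j}\kappa\lambda$. The taper costs a feasible policy at most $C2^{-j}\kappa$ in reward. Both quantities are summable in $j$, which removes the logarithm.

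**Proposition 4.3.** *For suitable $c_0,C_1,C_2$, this learner is $C(\kappa+B)$-trustworthy.*

### 4.4. The Regret Bound

When both outcome pilots are very accurate, a calibrated threshold rule does better. It is constructed in Appendix A.4.

**Proposition 4.4.** *For any $\Pi$, there is a $C(\sqrt{\ell/n}+\bar\varepsilon/\lambda)$-trustworthy learner.*

The zero policy is $2$-trustworthy, which covers the case $\kappa+B>c_0$. All three guarantees depend only on known quantities, so we can use the learner with the best one. This gives the following theorem.

**Theorem 4.5 (Main result 1).** *If $\Pi$ contains the zero policy and has dimension at most $d$, then $r^*\le C\Gamma$ for all $n,\lambda,\delta$ and all radii.*

**Remark 4.6 (Mixtures).** The same bound holds against the best feasible policy in the convex hull of $\Pi$. Optimizing mixture weights is a linear program with two constraints, so mixtures of two policies suffice. These form a class of dimension at most $Cd$.

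## 5. Optimality of the Proposed Learner

In this section $c\equiv0$, $\rho\in[0,1]$ is arbitrary, and $\lambda\le1/64$.

**Theorem 5.1 (Main result 2).** *Let $\Pi$ be any class of $\{0,1\}$-valued policies with VC dimension $d$. Suppose it contains the zero policy and a policy that treats infinitely many points. Then, for all $n,\delta$ and all radii,*

$$c_1\Gamma\le r^*\le C\Gamma.$$

Since $B\le2\bar\varepsilon/\lambda$, for fixed $\lambda,\delta,d$ we have $\Gamma\asymp\min(1,n^{-1/2}+B)$. This gives the exact condition for a root-$n$ rate.

**Corollary 5.2.** *For fixed $\lambda,\delta$ and $\Pi$ as in Theorem 5.1, $r^*=O(n^{-1/2})$ if and only if*

$$\varepsilon_0\varepsilon_1+\varepsilon_e\varepsilon_0+\varepsilon_e\varepsilon_1=O(n^{-1/2}).$$

The parametric assumption of Li et al. (2023) corresponds to the special case $\varepsilon_0=O(n^{-1/2})$.

The proof also shows that a learner that is safe on all instances incurs regret of order $\min(1,B)$ on an instance whose pilots are exactly correct. The radii therefore have to be supplied, since a safe learner cannot adapt to them.

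Our learner leaves the policy class, and in general it must.

**Theorem 5.3 (Main result 3).** *Let $\varepsilon_0=\varepsilon_e=0$ and $\varepsilon_1=1$, so that $B=0$. For every integer $d\ge1$ and every $\lambda\le1/64$, there is a class $\Pi\ni0$ of VC dimension $d$ such that every $r$-trustworthy learner with outputs in the convex hull of $\Pi$ satisfies*

$$r\ge c_1\min\left\{1,\sqrt{\frac{d\log(1/\lambda)}{n\lambda}}\right\}.$$

For fixed $\delta$ and $d\ll n\lambda\ll d\log(1/\lambda)$, all such learners have regret bounded away from zero, whereas the regret bound of Theorem 4.5 tends to zero.

## 6. Conclusion

This paper determines the minimax regret of no-harm policy learning when the harm budget must be met with high probability. The results are theoretical and have three limitations. The constants depend on the overlap $\eta$ and are not optimized. The tapered learner optimizes over $\Pi$, which may be computationally hard. Finally, the sharp rate concerns classes of finite dimension, and we do not obtain it for general Glivenko–Cantelli classes.

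## A. Proofs in Section 4

### A.1. Proof of Lemma 4.1

The harm score is symmetric under exchanging $(a,T,Y,e)$ with $(b,1-T,1-Y,1-e)$, along with the pilots and radii. For the claims about $\psi$ we may therefore assume $\varepsilon_0\le\varepsilon_1$. Since $B\le1$, we have $\varepsilon_0^2\le\varepsilon_0\varepsilon_1\le\lambda$, and so $\alpha=\hat a$. Put

$$\Delta_a=a-\hat a,\quad\Delta_b=b-\hat b,\quad t=\min(1,\lambda/\varepsilon_1^2),\quad H=\{\hat a>t\},\quad\varepsilon_*=\min(\varepsilon_1,\sqrt\lambda),$$

with $t=1$ if $\varepsilon_1=0$. Then $\beta=\hat b\mathbb 1_{H^c}$, $\varepsilon_0\le\varepsilon_*$ and $t\varepsilon_1\le\varepsilon_*$. If $H$ is nonempty, then $t=\lambda/\varepsilon_1^2$ and $\varepsilon_*=\sqrt\lambda$.

(a) Direct calculation gives

$$\mathbb E[\psi\mid X]-u=-\Delta_a(b-\beta)+(e-\hat e)\left\{\frac{\hat a(b-\beta)}{\hat e}-\frac{\beta\Delta_a}{1-\hat e}\right\}.$$

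Write $U=P(fu)/\lambda$. We bound $P(f|\Delta_a||b-\beta|)$ on three sets.

- The set $H^c$ contributes at most $\varepsilon_0\varepsilon_1$, by Cauchy–Schwarz.
- On $H\cap\{a\ge t/2\}$ we have $b^2\le2u/t$. The contribution is at most $\varepsilon_0\sqrt{2\lambda U/t}=\varepsilon_0\varepsilon_1\sqrt{2U}$.
- On $H\cap\{a<t/2\}$ we have $|\Delta_a|>t/2$, so $|\Delta_a|b\le2\Delta_a^2/t$. The contribution is at most $2\varepsilon_0^2\varepsilon_1^2/\lambda\le2\varepsilon_0\varepsilon_1$.

Next, $\|\beta\Delta_a\|\le\varepsilon_*$. Using $\hat ab\le u+|\Delta_a|$ and $\|fu\|^2\le\lambda U$, we also have

$$\|f\hat a(b-\beta)\|\le t\varepsilon_1+\|f\hat ab\mathbb 1_H\|\le\varepsilon_*(2+\sqrt U).$$

Cauchy–Schwarz now bounds the total bias by

$$C(\varepsilon_0\varepsilon_1+\varepsilon_e\varepsilon_*)(1+\sqrt U)\le CB\lambda(1+U).$$

For the reward score,

$$\mathbb E[\varphi\mid X]-g=(\hat e-e)\left\{\frac{\Delta_b}{\hat e}-\frac{\rho\Delta_a}{1-\hat e}\right\}.$$

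Its $L_1$ norm is at most $2\varepsilon_e\bar\varepsilon/\eta$. This is at most $CB$, because $\bar\varepsilon\le\min(\bar\varepsilon,\sqrt\lambda)/\lambda$.

(b) Use $(Y-\alpha)^2\le Y+\alpha^2$, its analogue for $1-Y-\beta$, and $\alpha^2\le2a+2\Delta_a^2$. These give

$$\mathbb E[\psi^2\mid X]\le C(\alpha^2\beta^2+a\beta^2+\alpha^2b)\le C(a\beta^2+u+\Delta_a^2).$$

On $H$ we have $\beta=0$. On $H^c$ we have $a\le t+|\Delta_a|$, and so

$$a\beta^2\le2ab^2+2a\Delta_b^2\le2u+2t\Delta_b^2+2|\Delta_a\Delta_b|.$$

Take $\omega=\Delta_a^2+t\Delta_b^2+|\Delta_a\Delta_b|$. Each of its three terms has mean at most $\lambda$. ∎

### A.2. Proof of Lemma 4.2

We use two published inequalities. Let $\mathcal G$ be a class with envelope $F\le C$ such that

$$N(s\|F\|_{Q,2},\mathcal G,L_2(Q))\le(3/s)^v$$

for all finitely supported $Q$ and $s\in(0,1]$, where $v\ge1$. Let $\sigma>0$ satisfy $\sup_{f\in\mathcal G}Pf^2\le\sigma^2\le PF^2$. Put $\Xi=\sup_{f\in\mathcal G}|(\hat P-P)f|$, where $\hat P$ averages $m$ independent observations. Corollary 5.1 of Chernozhukov et al. (2014) gives

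$$\mathbb E\,\Xi\le C\{\sigma\sqrt{v\Lambda/m}+v\Lambda/m\},\qquad\Lambda=\log(3\|F\|/\sigma).$$

Bousquet's (2002) inequality gives $\Xi\le2\mathbb E\,\Xi+C(\sigma\sqrt{x/m}+x/m)$ with probability at least $1-\exp(-x)$.

**Lemma A.1.** *Let $\mathcal F$ be a class of functions $\mathcal X\to[0,1]$ of dimension at most $v$, and let $|\xi(Z)|\le C$.*

*(a) If $P\xi^2\le\sigma^2$, then with probability at least $1-\exp(-v)$,*

$$\sup_{f\in\mathcal F}|(\hat P-P)(f\xi)|\le C(\sigma\sqrt{v/m}+v/m).$$

*(b) Suppose $\mathbb E[\xi^2\mid X]\le Ch(X)$ and $Ph\le M$. Let $0<\nu\le M$, $0<\theta\le1$ and $L=\log(3+M/\nu)$. Then with probability at least $1-\exp(-vL)$, for all $f\in\mathcal F$,*

$$|(\hat P-P)(f\xi)|\le\theta\{P(fh)+\nu\}+\frac{CvL}{m\theta}.$$

*Proof.* We may assume $\|\xi\|>0$. The class $\{f\xi\}$ satisfies the covering condition with envelope $|\xi|$, as one sees by reweighting $Q$ by $\xi^2$. For (a), apply the two inequalities with variance bound $P\xi^2$ and $x=v$.

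For (b), consider the subclasses $\{f:P(fh)\le2^k\nu\}$ for $0\le k\le\lceil\log_2(M/\nu)\rceil$. There are at most $\exp(L)$ of them. Apply the two inequalities to each, with variance bound $\min(C2^k\nu,P\xi^2)$ and $x=2vL$. In every case $\Lambda\le CL$, and the total failure probability is at most $\exp(L-2vL)\le\exp(-vL)$.

Each $f$ lies in a subclass with $2^k\nu\le2\{P(fh)+\nu\}$. Its deviation is therefore at most

$$C\sqrt{\{P(fh)+\nu\}vL/m}+CvL/m.$$

The arithmetic–geometric mean inequality completes the proof. ∎

*Proof of Lemma 4.2.* We show by downward induction that

$$P(u\mathbb 1_{D_j})\le3\cdot2^{8j}\lambda. \tag{4}$$

This holds for $j=J+1$ by the choice of $J$. Fix $1\le j\le J$, condition on the blocks with index above $j$, and suppose (4) holds for $D=D_{j+1}$.

Apply Lemma A.1(b) to block $j$ with

$$v=\bar d,\quad\xi=\mathbb 1_D\psi,\quad h=\mathbb 1_D(u+\omega),\quad M=(3\cdot2^{8(j+1)}+3)\lambda,\quad\nu=\lambda,\quad\theta=1/4.$$

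Here $j\le L\le Cj$ and $\bar d/n_j\le2^{j+2}\kappa^2\lambda$. Add the bias from Lemma 4.1(a), taking $c_0$ small enough that its coefficient $CB$ is at most $1/4$. With probability at least $1-\exp(-\bar dj)$, every $\pi\in\Pi$ satisfies

$$
\begin{aligned}
|P_j(\pi\mathbb 1_D\psi)-P(\pi\mathbb 1_Du)|
&\le\tfrac12P(\pi\mathbb 1_Du)+(\tfrac54+Cj2^j\kappa^2)\lambda\\
&\le\tfrac12P(\pi\mathbb 1_Du)+2\cdot4^j\lambda,
\end{aligned}
$$

again for small $c_0$. Thus $\Pi_j$ contains every feasible member of $\Pi$, and every $\pi\in\Pi_j$ has $P(\pi\mathbb 1_Du)\le10\cdot4^j\lambda$.

Now $\mathbb 1_{D_j}\le4^jw\mathbb 1_D$, and $w$ is bounded by a sum of at most $4^j$ members of $\Pi_j$. Hence $P(u\mathbb 1_{D_j})\le10\cdot2^{6j}\lambda$, which implies (4).

Next consider the functions $(\pi-\max_{k\le4^j}\pi_k)_+$ with $\pi,\pi_k\in\Pi$. Covering each of the $4^j+1$ arguments at radius $s/(4^j+1)$ shows that this class has dimension at most $v_j=Cj4^j\bar d$. Since $\lambda\le2^{-8j}$,

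$$v_j/n_j\le Cj8^j\kappa^2\lambda\le C16^{-j}.$$

Apply Lemma A.1(a) with $\xi=\mathbb 1_D$, and use the stopping rule in Step 2. Outside a further event of probability at most $\exp(-\bar dj)$, every $\pi\in\Pi_j$ has $P((\pi-w)_+\mathbb 1_D)\le C4^{-j}$.

On $A_{j+1}$ we have $\pi\le(\pi-w)_++4^{-j}$. So $P(\pi\mathbb 1_{A_{j+1}})\le C4^{-j}$ for every feasible $\pi\in\Pi$. The corresponding bound for $A_1$ is trivial. The failure probabilities sum to at most $2\sum_{j\ge1}\exp(-\bar dj)\le4\exp(-\bar d)$. ∎

### A.3. Proof of Proposition 4.3

Condition on layers satisfying Lemma 4.2. They are independent of block $0$.

**A comparator satisfies the empirical constraint.** Fix a feasible $\pi^\circ\in\Pi$ with $R(\pi^\circ)\ge V-\kappa$. By Lemma 4.1, the variable $\mathbb 1_S\pi^\circ\psi$ has mean at most $\lambda(1+CB)$ and second moment at most $C\lambda$. By Bernstein's inequality, for a large enough $C_1$, $\pi^\circ$ satisfies the constraint in (3) with probability at least $1-\exp(-\bar d)$.

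**Harm.** Let $G=\{\omega>u\}$. This set is used only in the analysis. Lemma 4.1(b) gives $P(\mathbb 1_G\psi^2)\le C\lambda$. By Lemma A.1(a), with probability at least $1-\exp(-\bar d)$,

$$\sup_{\pi\in\Pi}|(P_0-P)(\pi\mathbb 1_{S\cap G}\psi)|\le C\kappa\lambda.$$

Outside $G$ we have $\mathbb E[\psi^2\mid X]\le Cu$. For each $j$ with $2^j\kappa\le1/2$, apply Lemma A.1(b) with

$$\xi=\mathbb 1_{A_j\setminus G}\,\psi,\quad h=\mathbb 1_{A_j}u,\quad M=3\cdot2^{8j}\lambda,\quad\nu=4^{-j}\lambda,\quad\theta=2^j\kappa.$$

Again $j\le L\le Cj$. With total failure probability at most $2\exp(-\bar d)$, for all these $j$ and all $\pi\in\Pi$,

$$|(P_0-P)(\pi\mathbb 1_{A_j\setminus G}\,\psi)|\le P(\mathbb 1_{A_j}\gamma\pi u)+Cj2^{-j}\kappa\lambda.$$

Summing these bounds gives

$$|(P_0-P)(\mathbb 1_S\pi\psi)|\le P(\mathbb 1_S\gamma\pi u)+C\kappa\lambda\qquad\text{for all }\pi\in\Pi. \tag{5}$$

Let $I=P((1-\gamma)\tilde\pi u)=P(\mathbb 1_S\tilde\pi u)-P(\mathbb 1_S\gamma\tilde\pi u)$. Since $\gamma\le1/2$ on $S$, we have $P(\mathbb 1_S\tilde\pi u)\le2I$. Lemma 4.1(a) and (5) yield

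$$I\le P_0(\mathbb 1_S\tilde\pi\psi)+C\kappa\lambda+CB(\lambda+2I).$$

Insert the constraint in (3) and use $CB\le1/4$. We obtain $I\le\lambda\{1+C_2(\kappa+B)\}$ for a suitable $C_2$. Therefore $\mathrm{FNA}(\hat\pi)\le u_{\rm FNA}(\hat\pi)\le\lambda$.

**Reward.** By Lemmas A.1(a) and 4.1(a), with probability at least $1-\exp(-\bar d)$,

$$\sup_{\pi\in\Pi}|P_0((1-\gamma)\pi\varphi)-P((1-\gamma)\pi g)|\le C(\kappa+B).$$

Comparing $\tilde\pi$ with $\pi^\circ$ in (3) gives

$$P((1-\gamma)\tilde\pi g)\ge P(\pi^\circ g)-2P(\gamma\pi^\circ)-C(\kappa+B).$$

On every layer $A_j$, including those outside $S$, we have $\gamma\le2^{j+1}\kappa$. Lemma 4.2 thus gives

$$P(\gamma\pi^\circ)\le C\kappa\sum_j2^{-j}\le C\kappa.$$

The final rescaling costs at most $2C_2(\kappa+B)$. Hence $R(\hat\pi)\ge V-C(\kappa+B)$. Including Lemma 4.2, the total failure probability is at most $9\exp(-\bar d)\le\delta$. ∎

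### A.4. Proof of Proposition 4.4

Put $s=\sqrt{\log(2/\delta)/n}$, $W=\hat a\hat b/\lambda$, $W'=W(1+sW)$ and $E=\{\hat g>0,\ sW\le1\}$. We use the Neyman–Pearson threshold rules, as in Wu et al. (2025), with randomized ties:

$$p_{q,z}=\mathbb 1_E\big(\mathbb 1\{W/\hat g<q\}+z\mathbb 1\{W/\hat g=q\}\big),\qquad q\in[0,\infty],\ z\in[0,1].$$

They form a pointwise ordered chain from $0$ to $\mathbb 1_E$. Their integrals against any finite measure take every value between the two extremes.

Let $\hat P$ be the average over the whole sample. Choose $\hat p$ in the chain with $\hat P(\hat pW')=1+5s$ if possible, and take $\hat p=\mathbb 1_E$ otherwise.

For a fixed $p$ in the chain, $0\le pW'\le2/s$ and $P(pW')^2\le4P(pW^2)$. Bernstein's inequality bounds each one-sided deviation of $\hat P(pW')$, with probability at least $1-\delta/2$, by

$$s\sqrt{8P(pW^2)}+4s/3\le sP(pW^2)+4s.$$

Thus each of the following inequalities holds with probability at least $1-\delta/2$:

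$$P(pW)-4s\le\hat P(pW'),\qquad\hat P(pW')\le P(pW(1+2sW))+4s. \tag{6}$$

If some $p_+$ in the chain has $P(p_+W)=1+10s$, the first inequality at $p_+$ forces $\hat p\le p_+$. Whether or not $p_+$ exists, it follows that $P(\hat pW)\le1+10s$.

Choose $p_-$ with $P(p_-W(1+2sW))=1$ if possible, and take $p_-=\mathbb 1_E$ otherwise. The second inequality at $p_-$ forces $\hat p\ge p_-$.

Let $\pi$ be any policy with $P(\pi W)\le1$. Since $\hat g\le2$, we have $P(\pi\hat g)\le P(\pi\mathbb 1_E\hat g)+2s$. We claim that

$$P(\pi\mathbb 1_E\hat g)\le P(p_-\hat g)+4s.$$

This is immediate if $p_-=\mathbb 1_E$. Otherwise $p_-=p_{q,z}$ with $0<q<\infty$. Then $W\le2q$ wherever $p_->0$, so $P(p_-W)\ge1-4sq$. Moreover, $(\pi\mathbb 1_E-p_-)(\hat g-W/q)\le0$ pointwise. Integrating gives

$$P((\pi\mathbb 1_E-p_-)\hat g)\le\{1-P(p_-W)\}/q\le4s,$$

which proves the claim. Hence $P(\hat p\hat g)\ge P(\pi\hat g)-6s$.

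Finally, $P|\lambda W-u|\le2\bar\varepsilon$ and $P|\hat g-g|\le2\bar\varepsilon$. With $\theta=2\bar\varepsilon/\lambda$, the output $\hat\pi=\hat p/(1+10s+\theta)$ is therefore feasible. For any feasible $\pi$, the preceding bound applies to $\pi/(1+\theta)$. The two rescalings and the replacement of $\hat g$ by $g$ cost at most $C(s+\theta)$. Thus $R(\hat\pi)\ge V-C(s+\theta)$. ∎

## B. Proofs in Section 5

In all instances below, $T,Y(0),Y(1)$ are independent given $X$, so $\mathrm{FNA}=u_{\rm FNA}$. Unless stated otherwise, $e=\hat e=1/2$ and $a=\hat a=1/4$. Fix an $r$-trustworthy learner, and call the event in Definition 3.1 *success*. We write $\mathrm{kl}$ for the Bernoulli relative entropy and use $\mathrm{kl}(p,q)\le(p-q)^2/\{q(1-q)\}$. The constant $c_2$ is sufficiently small.

### B.1. Proof of Theorem 5.1

The upper bound follows from Theorem 4.5. For the lower bound, we show that $r$ is at least a constant times each of

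$$\min\left\{1,\sqrt{\frac\ell n}\right\},\qquad\min\left\{1,\frac{\bar\varepsilon}\lambda,\sqrt{\frac{d+\ell}{n\lambda}}\right\},\qquad\min\{1,B\}.$$

This suffices because their sum is at least $\Gamma$. A construction is skipped when the bound it would prove is zero.

We write the constructions that involve $\bar\varepsilon$ for the case $\bar\varepsilon=\varepsilon_1$. They use only that $g\ge1-a-b$ and that $g$ is nonincreasing in $a$ and $b$. The other case therefore follows by exchanging $(a,e)$ with $(b,1-e)$.

**Step 1: the confidence terms.** Suppose an event has probability at least $1-\delta$ under $Q_0^n$ and at most $\delta$ under $Q_1^n$. The Bretagnolle–Huber inequality (Tsybakov, 2009, Lemma 2.6) then gives

$$n\,\mathrm{KL}(Q_0,Q_1)\ge\log\frac1{4\delta}\ge\frac\ell3. \tag{7}$$

Let $\pi_0\in\Pi$ treat infinitely many points, among them $x_1$.

First let $X\equiv x_1$ and $\hat b=4\lambda$. Take $b=4\lambda$ under $Q_0$ and $b=4\lambda(1+\theta)$ under $Q_1$, where

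$$\theta=c_2\min\{1,\varepsilon_1/\lambda,\sqrt{\ell/(n\lambda)}\}.$$

Both satisfy (2). Under $Q_0$, the policy $\pi_0$ is feasible and $g\ge1/2$, so success requires $\hat\pi(x_1)\ge1-2r$. Under $Q_1$, success requires $\hat\pi(x_1)\le1/(1+\theta)\le1-\theta/2$. Since $\mathrm{KL}(Q_0,Q_1)\le C\lambda\theta^2$, inequality (7) fails. The two requirements must therefore be compatible, which gives $r\ge\theta/4$.

Next take exact pilots, $b(x_1)=8\lambda$, and a second point with $a=0$ and $b=1$, where $u=g=0$. Give $x_1$ probability $1/2$ under $Q_0$ and $(1+\theta)/2$ under $Q_1$, with $\theta=c_2\min\{1,\sqrt{\ell/n}\}$. Success requires $\hat\pi(x_1)\ge1-4r$ and $\hat\pi(x_1)\le1-\theta/2$, respectively. Now $\mathrm{KL}(Q_0,Q_1)\le C\theta^2$, so the same argument gives $r\ge\theta/8$.

**Step 2: the dimension term.** Step 1 covers $d=1$. For $d\ge2$ we use Assouad's method. Let $X$ be uniform on $K=\lfloor d/2\rfloor$ disjoint pairs from a shattered set. A vector $\sigma\in\{\pm1\}^K$ marks one point of each pair as low. Set $\hat b=8\lambda$, with $b=8\lambda$ at low points and $b=8\lambda(1+\theta)$ at the others, where

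$$\theta=c_2\min\{1,\varepsilon_1/\lambda,\sqrt{K/(n\lambda)}\}.$$

Some policy in $\Pi$ treats exactly the low points of the support, and it is feasible.

Let $p$ and $q$ be the averages of $\hat\pi$ over the low points and over the others. The gain $g$ is largest at the low points, where it is at least $1/2$. Success therefore implies

$$p+(1+\theta)q\le1\quad\text{and}\quad1-p-q\le4r.$$

It follows that $q\le4r/\theta$ and $p-q\ge1-12r/\theta$. Since $p-q\ge-1$ always, $\mathbb E_\sigma(p-q)\ge3/4-12r/\theta$.

Flipping one coordinate of $\sigma$ changes the law of the sample by a relative entropy of at most $Cn\lambda\theta^2/K$. By Pinsker's inequality, the total variation distance is at most $1/4$. For each pair, the low-minus-high difference of $\hat\pi$ lies in $[-1,1]$ and changes sign under the flip. Its expectation, averaged over $\sigma$, is thus at most $1/4$. The same then holds for $p-q$, so $r\ge\theta/24$.

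**Step 3: the nuisance terms.** Take constant pilots with $\hat e=1/2$, $\hat a\hat b=\lambda$ and $\hat a,\hat b\le1/4$. Suppose a random triple $(e',a',b')\in[1/4,3/4]\times[0,1]^2$ satisfies

$$\mathbb Ee'=\tfrac12,\qquad\mathbb E[(1-e')a']=\tfrac12\hat a,\qquad\mathbb E[e'b']=\tfrac12\hat b,\qquad\mathbb E[a'b']=\lambda(1+\theta) \tag{8}$$

with $\theta>0$. Suppose also that the root mean square distance of each coordinate from its pilot is at most $3/4$ of the corresponding radius. We claim that $r\ge\min(1,\theta)/4$.

Let $X$ be uniform on $N$ points treated by $\pi_0$, and let $p$ be the average of $\hat\pi$ over them. Let $Q_0$ be the instance in which the pilots are exact. There $\pi_0$ is feasible and $g\ge1/2$, so $p\ge1-2r$ with probability at least $7/8$.

For the alternative, assign to each point an independent copy of the triple as its value of $(e,a,b)$. Let $N\to\infty$ with $n$ fixed. Three facts hold.

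- Condition (2) holds with probability tending to one, by the law of large numbers.
- The sampled covariates are distinct with probability tending to one. Given distinct covariates, the first three identities in (8) show that the data have the same law as under $Q_0$.
- Given the data and the learner's randomness, the triples at unsampled points remain independent with their original law. By Chebyshev's inequality, $u_{\rm FNA}(\hat\pi)=\lambda(1+\theta)p+o_{\mathbb P}(1)$.

Under the alternative, $p\ge1-2r$ and $u_{\rm FNA}(\hat\pi)\le\lambda$ thus hold together with probability at least $3/4-o(1)$. Hence $(1+\theta)(1-2r)\le1$, which proves the claim. We apply it twice.

*The two outcome regressions.* Choose $0\le s_0\le\varepsilon_0/4$ and $0\le s_1\le\varepsilon_1/4$ with $s_0s_1=\min(\lambda,\varepsilon_0\varepsilon_1/16)$. By continuity, there are $\hat a\in[s_0,1/4]$ and $\hat b\in[s_1,1/4]$ with $\hat a\hat b=\lambda$. For a uniform random sign $\zeta$, take

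$$e'=\tfrac12,\qquad a'=\hat a+s_0\zeta,\qquad b'=\hat b+s_1\zeta.$$

All conditions hold, with $\theta=\min\{1,\varepsilon_0\varepsilon_1/(16\lambda)\}$.

*The propensity score.* Let $\varepsilon_*=\min(\varepsilon_1,\sqrt\lambda)$ and put

$$q=\min\left\{\frac12,\frac{\lambda^2}{\varepsilon_*^2}\right\},\qquad s=\frac{\varepsilon_*}{2\sqrt q},\qquad t=\min\left\{\frac14,\frac{\varepsilon_e}{2\sqrt q}\right\}.$$

Let $\zeta$ be a centered Bernoulli$(q)$ variable. With $\hat a=1/4$ and $\hat b=4\lambda$, take

$$e'=\tfrac12-t\zeta,\qquad a'=\tfrac14,\qquad b'=4\lambda+2stq(1-q)+s\zeta.$$

Since $sq\le\lambda/2$ and $s\le1/2$, we have $b'\in[0,1]$. The root mean square errors of $b'$ and $e'$ are at most $\tfrac32s\sqrt q\le\tfrac34\varepsilon_1$ and $t\sqrt q\le\varepsilon_e/2$, respectively. Using $\mathbb E\zeta^2=q(1-q)$, we see that (8) holds with

$$\lambda\theta=\tfrac12stq(1-q)\ge\min\left\{\frac{\varepsilon_*\sqrt q}{32},\frac{\varepsilon_*\varepsilon_e}{16}\right\}\ge\frac{\min(\lambda,\varepsilon_*\varepsilon_e)}{64}.$$

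The last step uses $\varepsilon_*\sqrt q=\min(\varepsilon_*/\sqrt2,\lambda)$ and $\varepsilon_e\le1$. Together, the two applications show that $r$ is at least a constant times $\min(1,B)$. ∎

### B.2. Proof of Theorem 5.3

Let $N=\lfloor1/(32\lambda)\rfloor\ge2$ and $\mathcal X=\{x_0\}\cup([d]\times[N])$. For $\sigma\in[N]^d$, let $\pi_\sigma$ treat exactly $x_0$ and the points $(i,\sigma_i)$. Let $\Pi$ consist of these policies and the zero policy.

The points $(i,1)$ are shattered. A shattered set with at least two points contains neither $x_0$ nor two points with the same $i$. The VC dimension is therefore $d$.

Give $x_0$ probability $1/2$ and every other point probability $1/(2dN)$. Take $\hat b=0$, and define $Q_\sigma$ by

$$b(x_0)=0,\qquad b(i,k)=8N\lambda(1+\theta\mathbb 1\{k\ne\sigma_i\})\le\tfrac12,\qquad\theta=c_2\min\left\{1,\sqrt{\frac{d\log N}{n\lambda}}\right\}.$$

Under $Q_\sigma$, the policy $\pi_\sigma$ has harm $\lambda$, maximizes $P(\pi g)$ over $\Pi$, and has $P(\pi_\sigma g)\ge3/8$.

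For $\hat\pi$ in the convex hull of $\Pi$, let $p=\hat\pi(x_0)$ and $z=d^{-1}\sum_i\hat\pi(i,\sigma_i)$. Then $\sum_k\hat\pi(i,k)=p$ for each $i$, and

$$u_{\rm FNA}(\hat\pi)=\lambda\{p+\theta(p-z)\},\qquad V-R(\hat\pi)\ge\tfrac38(1-p).$$

Success therefore implies $z\ge p-(1-p)/\theta\ge1-6r/\theta$. Since $z\ge0$ always,

$$\mathbb E_\sigma z\ge\tfrac78(1-6r/\theta). \tag{9}$$

Let $Q_{\sigma,i}$ be obtained from $Q_\sigma$ by raising $b(i,\sigma_i)$ to $8N\lambda(1+\theta)$. This law does not depend on $\sigma_i$, and $\mathrm{KL}(Q_\sigma,Q_{\sigma,i})\le4\lambda\theta^2/d$.

Draw $\sigma$ uniformly. Let $z_i$ and $z_i'$ be the means of $\hat\pi(i,\sigma_i)$ when the data come from $Q_\sigma$ and from $Q_{\sigma,i}$, respectively. Then $z_i'\le1/N$, and the data processing inequality gives

$$\mathrm{kl}(z_i,z_i')\le4n\lambda\theta^2/d\le4c_2^2\log N.$$

If $z_i\ge3/4$, the left side is at least $\mathrm{kl}(3/4,1/N)$. Since $\inf_{N\ge2}\mathrm{kl}(3/4,1/N)/\log N>0$, this is impossible for small $c_2$.

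Thus $z_i<3/4$ for all $i$, and averaging (9) over $\sigma$ gives $r\ge\theta/42$. Finally, $1/\lambda\le64N\le N^7$, so $\log N\ge\log(1/\lambda)/7$. ∎
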